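# A short proof that the (k,s)-LWL hierarchy is strict

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(k,s)$-LWL, the isomorphism heuristic behind SpeqNets, refines the colors of those $k$-tuples of nodes that induce at most $s$ connected components. Morris, Rattan, Kiefer, and Ravanbakhsh showed that the $(k,k)$-LWL is strictly more expressive than the $(k,2)$-LWL for $k\ge 3$. We give a short, self-contained proof that works directly with the refinement rule and needs no pebble game. The separating graphs are unlabeled and have maximum degree three and $O(k)$ nodes. The same argument orders the whole family: the $(k',s')$-LWL is at least as expressive as the $(k,s)$-LWL if and only if $k'\ge k$ and $s'\ge s$.

## 1 Introduction

The Weisfeiler–Leman algorithm is the usual measure of the expressive power of graph neural networks [9, 11]. Its $k$-dimensional version stores a color for each of the $n^k$ tuples of an $n$-node graph. So does the local variant of Morris, Rattan, and Mutzel [8], in which tuple entries move only along edges. To lower this cost, Morris, Rattan, Kiefer, and Ravanbakhsh [7] introduced the $(k,s)$-LWL, which keeps only the tuples with at most $s$ components.

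They proved three separations. The $(k+1,1)$-LWL is strictly stronger than the $(k,1)$-LWL, and so is the $(k,2)$-LWL [7, Theorem 1 and Proposition 2]. Their main separation states that the $(k,k)$-LWL is strictly stronger than the $(k,2)$-LWL [7, Theorem 3].

The proof of the last result colors and subdivides the Cai–Fürer–Immerman (CFI) graphs [1] over $K_{k+1}$, which have exponentially many nodes. For the failure of the $(k,2)$-LWL, it appeals to a modified bijective pebble game and the CFI strategy. For the success of the $(k,k)$-LWL, it appeals to an adaptation of the analysis of distance-two-cliques in [8]. We know of no other proof.

**Present work.** We replace both steps by direct arguments, and we replace $K_{k+1}$ by $K_4$ for every $k$. In a long subdivision of $K_4$, three paths leave each original node, and two small connected sets avoiding that node cannot block all three. This fact and one induction on the rounds show that the $(k,2)$-LWL fails. With three components, the algorithm succeeds by moving one entry onto another and testing equality. Taking paths of odd length makes node labels unnecessary.

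The proof is the same for $K_{m+2}$ as for $K_4$, so we write it for general $m$. It then gives the other two separations of [7] without unrolling trees, and it decides every remaining comparison, see Figure 1.

$$
\begin{array}{cccccccc}
(1,1)&\to&(2,1)&\to&(3,1)&\to&(4,1)&\cdots\\
&&\downarrow&&\downarrow&&\downarrow\\
&&(2,2)&\to&(3,2)&\to&(4,2)&\cdots\\
&&&&\downarrow&&\downarrow\\
&&&&(3,3)&\to&(4,3)&\cdots\\
&&&&&&\downarrow\\
&&&&&&(4,4)&\cdots
\end{array}
$$

*Figure 1: The order of the $(k,s)$-LWL algorithms. Each arrow is a strict gain in power. Algorithms not joined by a directed path are incomparable.*

### 1.1 Related work

We review the sources of our ideas and the closest results. None of these results is assumed in the proofs.

**Sparse refinement algorithms.** The idea of stretching edges, so that a component of a tuple sees only one gadget, comes from [7]. The use of a clique-like pattern to separate CFI graphs by a local algorithm comes from [8]. Zhao et al. [13] independently bounded the number of components in a set-based algorithm. Other variants have been analyzed through pebble games by Zhang et al. [12] and by Zhou and Zhang [14].

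**Parity constructions.** Our graphs are CFI graphs [1] in the compact form of Fürer [4] and Roberson [10, Definition 3.1]. Moving the parity defect along a path is standard, see [10, Lemma 3.2]. Keeping it away from the current tuple is the idea of the CFI strategy, which Dawar and Richerby [3] phrased through the cops-and-robber game. Fürer [5] used the base graph $K_4$ to show that the folklore 2-WL does not count 4-cliques. Chen, Flum, and Liu [2] study unlabeled CFI graphs in general.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, use $\{\!\!\{\dots\}\!\!\}$ for multisets, and use $\triangle$ for symmetric difference.

**Graphs.** Graphs are finite, simple, and undirected, and $\delta(v)$ is the set of neighbors of a node $v$. Labels are permitted, but our examples have none. The length of a walk is its number of steps. An *$L$-clique of size $t$* is a sequence of $t$ nodes, any two of which are joined by a walk of length exactly $L$. Thus a $1$-clique is an ordinary clique.

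**Tuples.** The *atomic type* of a tuple $\mathbf v=(v_1,\dots,v_k)$ records which entries are equal and which are adjacent, together with any labels. For $1\le s\le k$, we call $\mathbf v$ a *$(k,s)$-tuple* if $\{v_1,\dots,v_k\}$ induces a subgraph with at most $s$ components. This depends only on the atomic type.

**Comparing algorithms.** We write $A\sqsubseteq B$ if $A$ distinguishes every pair of graphs that $B$ distinguishes. We write $A\sqsubset B$ if, in addition, $B\sqsubseteq A$ fails.

## 3 The (k,s)-LWL algorithm

We recall the algorithm of [7]. A *$j$-move* takes one $(k,s)$-tuple to another by replacing the entry $v_j$ with a node in $\delta(v_j)$. Let $N_j(\mathbf v)$ be the set of $(k,s)$-tuples reached from $\mathbf v$ by one $j$-move. The color $C_0(\mathbf v)$ is the atomic type of $\mathbf v$, and

$$
C_{i+1}(\mathbf v)=\Big(C_i(\mathbf v),\ \big(\{\!\!\{C_i(\mathbf w)\mid \mathbf w\in N_j(\mathbf v)\}\!\!\}\big)_{j\in[k]}\Big).
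$$

We write $C_i^G$ when the graph $G$ matters. Isomorphisms preserve these colors. The *stable color* of $\mathbf v$ is the sequence $C_\infty(\mathbf v)=(C_i(\mathbf v))_{i\ge0}$.

The $(k,s)$-LWL *distinguishes* $G$ and $H$ if their histograms of stable colors differ. Since moves never leave a connected component, this agrees with the definition in [7] via the disjoint union of $G$ and $H$.

Call a coloring of the $(k,s)$-tuples of $G$ and $H$ *equitable* if the color of $\mathbf v$ determines its atomic type and, for every $j$, the multiset of colors on $N_j(\mathbf v)$. The stable coloring is equitable, because the refinement stops after finitely many rounds. Conversely, an equitable coloring determines every $C_i$, by induction on $i$. This gives the following standard fact.

**Observation.** The $(k,s)$-LWL does not distinguish $G$ and $H$ if and only if some equitable coloring has the same histogram on both graphs.

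### 3.1 Expressivity

Our first goal is the main separation of Morris et al.

**Theorem 1** ([7, Theorem 3]). For every $k\ge3$,

$$
(k,k)\text{-LWL}\ \sqsubset\ (k,2)\text{-LWL}.
$$

The statement in [7] is printed with $k\ge2$. For $k=2$ its two sides are the same algorithm, so $k\ge 3$ is the full range.

The same lemmas yield a complete classification, which also contains Theorem 1 and Proposition 2 of [7].

**Theorem 2.** Let $1\le s\le k$ and $1\le s'\le k'$. Then

$$
(k',s')\text{-LWL}\ \sqsubseteq\ (k,s)\text{-LWL}
\quad\Longleftrightarrow\quad
k'\ge k\ \text{ and }\ s'\ge s.
$$

All separations are witnessed by unlabeled graphs.

#### 3.1.1 Proof of Theorem 1

We begin with two lemmas on arbitrary graphs. The first says that allowing more components loses nothing.

**Lemma 3.** For $s\le s'\le k$, we have $(k,s')\text{-LWL}\sqsubseteq(k,s)\text{-LWL}$.

*Proof.* Restrict the stable $(k,s')$-coloring to the $(k,s)$-tuples. This deletes whole color classes, so the coloring stays equitable and equal histograms stay equal. Now apply the Observation. ∎

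The second says that the algorithm detects $L$-cliques.

**Lemma 4.** Let $2\le r\le k$, and suppose that $s\ge r$ or $L=1$. If the $(k,s)$-LWL does not distinguish $G$ and $H$, and $G$ has an $L$-clique of size $r+1$, then so does $H$.

*Proof.* Let $v_0,\dots,v_r$ be the $L$-clique, and consider the $k$-tuple $\mathbf v=(v_1,\dots,v_r,v_r,\dots,v_r)$. We will move only its first $r-1$ entries, and only along the walks of the $L$-clique. Every tuple that arises has at most $r$ distinct entries, and for $L=1$ these lie in a clique. Under either hypothesis, it is a $(k,s)$-tuple.

Choose a tuple $\mathbf w$ of $H$ with the same stable color as $\mathbf v$. By equitability, each $j$-move in $G$ can be copied by a $j$-move in $H$ so that the stable colors remain equal.

Given $1\le i<j\le r$, move entry $i$ of $\mathbf v$ to $v_j$ in $L$ steps. Entries $i$ and $j$ are now equal, so they are also equal in the copy. Hence a walk of length $L$ joins $w_i$ to $w_j$.

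Now start again from $\mathbf v$ and $\mathbf w$, and move the first entry from $v_1$ to $v_0$ in $L$ steps. The copy takes $w_1$ in $L$ steps to some node $w_0$. The previous paragraph, applied to the two resulting tuples, joins $w_0$ to each of $w_2,\dots,w_r$ by a walk of length $L$. So $w_0,\dots,w_r$ is an $L$-clique. ∎

*Construction of $G$ and $H$.* Fix $m\ge1$ and an odd $L\ge1$. Theorem 1 needs only $m=2$. Obtain $F$ from $K_{m+2}$ by replacing each edge with a path of length $L$. We call the original nodes *corners* and these paths, including their ends, *links*. Let $E(p)$ be the set of edges of $F$ at a node $p$. Define a graph $X$ as follows.

1. Its nodes are the pairs $(p,S)$ with $p\in V(F)$ and $S\subseteq E(p)$.
2. The nodes $(p,S)$ and $(q,T)$ are adjacent if $pq$ is an edge of $F$ that lies in both or neither of $S$ and $T$.

We say that $(p,S)$ lies *over* $p$. The projection $\pi(p,S)=p$ maps edges to edges.

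Let $G$ be the subgraph of $X$ induced by the nodes with $|S|$ even. For a corner $u$, let $H_u$ be the subgraph induced by the nodes over $u$ with $|S|$ odd and the nodes not over $u$ with $|S|$ even. Thus $G$ and $H_u$ coincide except over $u$.

The *flip* along a link $P$ with ends $u$ and $u'$ is the map

$$
(p,S)\ \longmapsto\ \big(p,\ S\,\triangle\,(E(P)\cap E(p))\big).
$$

It toggles each edge of $P$ at both of its endpoints, so it is an automorphism of $X$. It changes the parity of $|S|$ exactly over $u$ and $u'$. Hence it restricts to an isomorphism $H_u\to H_{u'}$ that preserves $\pi$ and fixes every node not over $P$. Let $H$ be any one of the graphs $H_u$.

**Lemma 5.** The graph $G$ has an $L$-clique of size $m+2$, and $H$ has none.

*Proof.* The nodes $(p,\emptyset)$ induce a copy of $F$ in $G$, and its corners form an $L$-clique.

Suppose that $w_0,\dots,w_{m+1}$ is an $L$-clique in $H$. Choose a walk of length $L$ for each pair, and project these walks to $F$. Any three indices give a closed walk of odd length $3L$. An odd closed walk contains a cycle, and $F$ has no cycle shorter than $3L$, so this walk runs once around a cycle.

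If $m=1$, that cycle is $F$. If $m\ge2$, it follows that the nodes $\pi(w_i)$ are distinct and that the $m+1\ge3$ projected walks at each of them start with different edges. So the $\pi(w_i)$ are the corners, and the projected walks, having length $L$, are the links.

In both cases, $\pi$ maps the union of the chosen walks isomorphically onto $F$. Let $(p,S_p)$ be the node of this union over $p$. Each edge of $F$ lies in zero or two of the sets $S_p$, so $\sum_p|S_p|$ is even. But exactly one summand is odd, by the definition of $H$, which is a contradiction. ∎

It remains to show that tuples with few components cannot see this difference.

**Lemma 6.** Suppose that (i) $s\le m$ and $k\le L$, or (ii) $k\le m$. Then the $(k,s)$-LWL does not distinguish $G$ and $H$.

*Proof.* Let $\mathbf v$ be a $(k,s)$-tuple of $X$. Call a corner or link *free* for $\mathbf v$ if no entry of $\mathbf v$ lies over it. The set $\{\pi(v_1),\dots,\pi(v_k)\}$ is a union of at most $m$ connected sets of at most $L$ nodes each: take the projected components in case (i), and single nodes in case (ii). Corners are at distance $L$ from each other, so each of these sets contains at most one corner. This has two consequences.

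(a) *Some corner is free*, since there are $m+2$ corners.

(b) *Every free corner $u$ is an end of a free link.* Indeed, a connected set avoiding $u$ can leave a link at $u$ only through its other end. If it met two such links, it would contain two corners. So at most $m$ of the $m+1$ links at $u$ are met.

We show by induction on $i$ that

$$
C_i^G(\mathbf v)=C_i^{H_u}(\mathbf v)\tag{1}
$$

for every $(k,s)$-tuple $\mathbf v$ of $G$ and every corner $u$ that is free for $\mathbf v$. For $i=0$, both sides are the atomic type of $\mathbf v$ in $X$.

For the step from $i$ to $i+1$, fix $j\in[k]$ and $q\in V(F)$. Consider the tuples in $N_j(\mathbf v)$ whose new entry lies over $q$. It suffices to show that their multiset of $C_i$-colors is the same in $G$ as in $H_u$.

- If $q\ne u$, these are the same tuples in both graphs, and $u$ is free for each of them. The induction hypothesis applies.
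- If $q=u$, use (b) to choose a free link from $u$ to a corner $u'$. Its flip fixes $\mathbf v$ and preserves $\pi$, so the multiset is the same in $H_u$ as in $H_{u'}$. Since $u'$ is free for $\mathbf v$ and $q\ne u'$, the first case shows that it is the same in $H_{u'}$ as in $G$.

This proves (1).

Finally, group the $(k,s)$-tuples by their projection $\mathbf p\in V(F)^k$. For each $\mathbf p$ that occurs, (a) gives a corner $u$ not in $\mathbf p$. The graphs $G$ and $H_u$ have the same tuples over $\mathbf p$, with the same stable colors by (1). Moreover, $H_u$ is isomorphic to $H$ by a map preserving $\pi$. So the histograms of $G$ and $H$ agree over every $\mathbf p$, and hence in total. ∎

*Proof of Theorem 1.* Lemma 3 gives $(k,k)\text{-LWL}\sqsubseteq(k,2)\text{-LWL}$. Take $m=2$, and let $L$ be the odd number in $\{k,k+1\}$. By Lemma 6(i), the $(k,2)$-LWL does not distinguish $G$ and $H$. By Lemma 5 and Lemma 4 with $r=3$, the $(k,k)$-LWL does. ∎

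These graphs have four nodes over each corner and two over every other node of $F$. They therefore have $12L+4\le 12k+16$ nodes, and their maximum degree is three.

#### 3.1.2 Proof of Theorem 2

The only further ingredient is monotonicity in $k$.

**Lemma 7.** For $s\le k$, we have $(k+1,s)\text{-LWL}\sqsubseteq(k,s)\text{-LWL}$.

*Proof.* Take two graphs that the $(k+1,s)$-LWL does not distinguish. Give each $(k,s)$-tuple $\mathbf v$ the stable color of the *padded* tuple $\mathbf v^+=(v_1,\dots,v_k,v_k)$. Padded tuples are recognized by their atomic type, so the two histograms agree. By the Observation, it suffices to check that this coloring is equitable. It clearly determines atomic types.

For $j<k$, we have $N_j(\mathbf v^+)=\{\mathbf w^+\mid\mathbf w\in N_j(\mathbf v)\}$, which gives the required condition.

For $j=k$, the tuples $\mathbf w^+$ with $\mathbf w\in N_k(\mathbf v)$ are exactly the padded tuples reached from $\mathbf v^+$ by a $(k+1)$-move followed by a $k$-move:

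$$
(\dots,v_k,v_k)\ \to\ (\dots,v_k,x)\ \to\ (\dots,x,x).
$$

The first move is always allowed, because adding $x\in\delta(v_k)$ creates no new component. Each $\mathbf w^+$ is reached in exactly one way. By equitability, used twice, the stable color of $\mathbf v^+$ determines the multiset of their colors. ∎

*Proof of Theorem 2.* If $k'\ge k$ and $s'\ge s$, apply Lemma 7 repeatedly and then Lemma 3. Otherwise, construct $G$ and $H$ with the following parameters.

- If $s'<s$, take $m=s'$ and any odd $L\ge k'$.
- If $k'<k$, take $m=k'$ and $L=1$.

In either case, the $(k',s')$-LWL does not distinguish $G$ and $H$, by Lemma 6. The $(k,s)$-LWL does, by Lemma 5 and Lemma 4 with $r=m+1$. ∎

For $k\ge2$, Morris et al. also separate the $(k+1,1)$-LWL from the $(k,1)$-LWL on connected graphs. Our graphs for this case, with $m=k$ and $L=1$, are connected too. Two nodes over different corners have a common neighbor over any third corner: adjacency prescribes its set on only two edges, and a third edge is available to correct the parity.

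## 4 Conclusion

We derived all separations among the $(k,s)$-LWL algorithms from one family of unlabeled graphs, using a parity count, the copying of walks, and an induction on the rounds. Increasing either parameter gives a strictly stronger algorithm, and no increase in one parameter makes up for a decrease in the other.
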